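# A ROUGHNESS PENALTY THAT COUNTS MIXTURE COMPONENTS IN THE BAYESIAN ACCELERATED FAILURE TIME CURE MODEL

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The error density of an accelerated failure time cure model can be written as a normal mixture over $L_n$ equally spaced knots. A Gaussian prior on the $m$th differences of the log weights is then meant to smooth the fit. We study the prior of this kind implemented by Ghosh and Krachey (2021), with its smoothing parameter held fixed and $L_n\to\infty$. It turns out to be a sparsity prior: each additional atom of the mixing distribution costs a factor of order $L_n^{-(m-1/2)}$. For a correctly specified model with compact parameter ranges, the posterior is consistent at every true parameter if and only if $\log L_n=o(n)$. When $L_n$ grows polynomially and at least as fast as $\sqrt n$, the posterior contracts in Hellinger distance at the rate $\log n/\sqrt{n\log\log n}$, and its weights collapse onto $O(\log n/\log\log n)$ spikes. If, in addition, the true mixing distribution has finitely many atoms, all inside the range of the knots, there is exactly one spike for each atom. If also $L_n\ge n^{1/2+c}$ for some $c>0$, the posterior has the same normal limit as when the number of components is known.

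*Keywords and phrases:* Bernstein–von Mises theorem; Cure fraction; Difference penalty; Large deviations; Posterior consistency.

*AMS Classification:* 62G20; 62N02; 60F10

## 1 Introduction

In many clinical studies some patients never experience the event of interest. A mixture cure model (Berkson and Gage, 1952) describes such data by a probability of being susceptible and a survival distribution for the susceptible subjects. In the cure rate accelerated failure time (CRAFT) model of Ghosh and Krachey (2021), the first part is logistic and the second is a log-linear regression with a normal mixture error. For computation, the mixing distribution is placed on $L_n$ knots. Its log weights receive a singular normal prior whose $m$th differences are independent with a fixed precision $\lambda$. The construction adapts the penalty of Komárek et al. (2005), which goes back to Eilers and Marx (1996). It is intended to protect against a poor choice of $L_n$, for which the values $\sqrt n$ and $n$ are mentioned. The consistency theorem of Ghosh and Krachey, however, concerns a fixed nonparametric prior and does not cover this one. Does the penalty protect against too many knots, and if so, against how many?

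Existing theory does not answer this question. Ishwaran and Zarepour (2002) showed that with Dirichlet weights, consistency depends on how the number of components and the Dirichlet parameters are scaled. Bach and Klein (2022) obtained rates for Bayesian penalized splines in Gaussian regression, under a hyperprior that balances oversmoothing and undersmoothing. The general theory of Gaussian priors (van der Vaart and van Zanten, 2008) relies on the prior mass of norm balls. Here a supremum-norm ball of unit radius for the log weights has mass at most $e^{-cL_n}$, since it confines each difference to a bounded interval. That approach can give no rate better than $n^{-1/4}$ when $L_n=\sqrt n$, and gives nothing when $L_n=n$.

In this paper we show that the penalty protects against any subexponential number of knots, and that it does so by making the mixture sparse. The log weights form an integrated random walk whose amplitude is of order $L_n^{m-1/2}$. Almost all the weight therefore lies near its highest peak, and a mixture with $k$ components requires $k$ peaks of nearly equal height. This mechanism is familiar in the physics of disordered systems. Monthus and Le Doussal (2004) studied two nearly tied minima of a Brownian potential, which corresponds to $m=1$ and $k=2$. We treat every $m$ and $k$, allow $k$ to grow, and derive the consequences for the posterior.

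These consequences compare well with what is known for priors designed for mixtures. For uncensored data and a compactly supported mixing distribution, Ghosal and van der Vaart (2001) obtained the Hellinger rate $\log n/\sqrt n$ for Dirichlet process mixtures. With known kernel variance, the minimax rate is $\{\log n/(n\log\log n)\}^{1/2}$ (Chen and Wu, 2026). For polynomial grids with $L_n\ge c\sqrt n$, our rate lies between the two. For finite mixtures, Guha et al. (2021) recover the number of components and obtain a Wasserstein rate $(\log n/n)^{1/2}$ by placing an explicit prior on that number; see also Ohn and Lin (2023). On sufficiently fine polynomial grids, the difference penalty attains $n^{-1/2}$ and an efficient normal limit, although all of its $L_n$ weights are positive.

Section 2 describes the model and the prior. Sections 2.1 and 2.2 give the behavior of the prior and the condition for consistency. Section 3 treats rates, Section 4 treats finite mixtures, and Section 5 concludes. The proofs are in the Appendices.

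## 2 The CRAFT Model with a Penalized Mixing Distribution

A subject with covariate $z$ is susceptible with probability $p(\tilde\gamma,z)=\{1+\exp(-\tilde\gamma^\top\tilde z)\}^{-1}$, where $\tilde z=(1,z^\top)^\top$. The event time of a susceptible subject satisfies
$$\log T=\beta^\top z+\mu+\sigma\epsilon,\qquad \mu\sim H,\quad \epsilon\sim N(0,1),$$
with $\mu$ and $\epsilon$ independent. For a cured subject, $T=\infty$. With censoring time $T_c$, we observe $Y=\log\min(T,T_c)$, $\Delta=I(T\le T_c)$ and $Z$. The data $O$ consist of $n$ independent copies $O_i$ of $(Y,\Delta,Z)$.

Write $\zeta=(\beta,\tilde\gamma,\sigma)\in\mathbb R^d$ and $\theta=(\zeta,H)$. With respect to a measure free of $\theta$, one observation has density $f_\theta=\int f_{\zeta,\mu}\,dH(\mu)$, where
$$f_{\zeta,\mu}=\left\{\frac{p(\tilde\gamma,Z)}{\sigma}\,\phi\Big(\frac{Y-\beta^\top Z-\mu}{\sigma}\Big)\right\}^{\Delta}\left\{1-p(\tilde\gamma,Z)\,\Phi\Big(\frac{Y-\beta^\top Z-\mu}{\sigma}\Big)\right\}^{1-\Delta}.\tag{2.1}$$

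The knots are equally spaced in a fixed interval, which an affine change of log time turns into $[0,1]$. Put $N=L_n-1$, so that the knots are $0,1/N,\dots,1$. We call those other than $1$ the *free* knots. The prior gives the knot $x$ a weight proportional to $e^{\alpha(x)}$, where $\alpha(1)=0$ and, on the free knots,
$$\alpha\sim N\{0,\lambda^{-1}(D_m^\top D_m)^-\}.\tag{2.2}$$
Here $D_m$ is the matrix of $m$th differences and the inverse is that of Moore and Penrose. The order $m\ge1$ and the precision $\lambda>0$ are fixed, and $L_n\to\infty$ throughout. We write $\Pi$ for the prior, suppressing $n$, and set
$$\kappa=m-\tfrac12,\qquad b=\lambda^{-1/2}N^{\kappa}.$$

The results on the posterior use the following assumptions.

(A1) The parameter $\zeta$ ranges over a compact box $\Xi$ on which $\sigma>0$. Under the prior it is independent of $\alpha$ and has a fixed, continuous, positive density.

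(A2) The covariate $Z$ is bounded and is not concentrated on a hyperplane. Given $Z$, the censoring time $T_c\in(0,\infty)$ is independent of $T$. The law of $(T_c,Z)$ depends on neither $\theta$ nor $n$.

(A3) The data follow (2.1) with $\theta_*=(\zeta_*,H_*)$, where $\zeta_*$ is interior to $\Xi$ and $H_*$ is a distribution on $[0,1]$.

Ghosh and Krachey also assume compactness in their theorem. Their nonparametric model ties the variance of $H$ to $\sigma^2$, whereas their sampling code does not. We follow the code, since Lemma B.1 shows that the model is identifiable without that constraint.

Distributions on $[0,1]$ carry the weak topology, which is metrized by the first Wasserstein distance $d_W$. The number of support points of $H$, possibly infinite, is denoted by $|H|$.

### 2.1 Sparsity of the Prior Distribution

**Theorem 1.** *Let $k\ge1$ and let $H_0$ be a distribution on $[0,1]$. The following bounds hold for all large $n$, with positive constants that may depend on $U$.*

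*(a) If $|H_0|\ge k$, then $H_0$ has a neighborhood $U$ with $\Pi(H\in U)\le Cb^{-(k-1)}$.*

*(b) If $|H_0|=k$, then every neighborhood $U$ of $H_0$ has $\Pi(H\in U)\ge cb^{-(k-1)}$.*

Since the space is compact, $H$ satisfies a large deviation principle at speed $\log L_n$ with rate function $(m-\frac12)(|H|-1)$. The order of the differences sets the price of an atom, and the smoothness of $H$ plays no part.

### 2.2 The Number of Knots and Posterior Consistency

We call the posterior *consistent* at $\theta_*$ if the posterior probability of each neighborhood of $\theta_*$ tends to one almost surely. Let $\mathrm{KL}(\theta)=E_{\theta_*}\log(f_{\theta_*}/f_\theta)$.

**Theorem 2.** *Assume (A1)–(A3). If $n^{-1}\log L_n\to\nu\in[0,\infty]$, then almost surely the posterior probability of every open set containing all minimizers of*
$$J_\nu(\theta)=\mathrm{KL}(\theta)+\nu\,(m-\tfrac12)(|H|-1)$$
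*tends to one, where $0\cdot\infty=0$. In particular, the posterior is consistent at every $\theta_*$ if $\log L_n=o(n)$. If $\log L_n$ is not $o(n)$, it is inconsistent at every $\theta_*$ with $|H_*|=\infty$.*

With superexponentially many knots, the fit thus collapses to a log-normal cure model. An excess of knots causes failure through underfitting.

Theorems 1 and 2 remain true, with $b$ replaced by $N^\kappa$, if $\lambda$ has a fixed hyperprior with all moments finite, such as a gamma distribution. Indeed, the upper bound (A.3) below can be integrated over $\lambda$, and the lower bound is uniform for $\lambda$ in compact subsets of $(0,\infty)$.

## 3 Rate of Posterior Contraction

Let $d_h(\theta,\theta')$ be the Hellinger distance between $f_\theta$ and $f_{\theta'}$, and put $k_n=\log n/\log\log n$. From now on, limits of posterior probabilities are in probability.

**Theorem 3.** *Assume (A1)–(A3), $L_n\ge c\sqrt n$ for some $c>0$, and $\varepsilon_n=(k_n\log L_n/n)^{1/2}\to0$.*

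*(a) There is a constant $C$ such that $\Pi\{d_h(\theta,\theta_*)>C\varepsilon_n\mid O\}\to0$.*

*(b) For each $B>0$ there is a constant $C_B$ such that, with posterior probability tending to one, the knots of weight at least $N^{-B}$ can be covered by $C_Bk_n$ intervals of length $N^{-1/4}$. If $|H_*|<\infty$, then $C_B$ intervals suffice.*

The choices $L_n=\sqrt n$ and $L_n=n$ both give the rate $\log n/\sqrt{n\log\log n}$. Part (b) applies even when $H_*$ is uniform: a typical posterior draw puts almost all its weight on a vanishing fraction of the knots.

## 4 Inference when the Error is a Finite Mixture

Suppose that $H_*=\sum_{j=1}^kw_j^*\delta_{x_j}$, with positive weights and $0<x_1<\dots<x_k<1$. Divide the knots into $k$ cells according to the nearest $x_j$. Let $y_j$ be the heaviest knot of cell $j$, and let $u_j$ be the log ratio of the masses of cells $j$ and $k$. Put $\vartheta=(\zeta,y_1,\dots,y_k,u_1,\dots,u_{k-1})$.

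The same vector indexes the *oracle model*, in which $H$ is known to have $k$ atoms, with locations $y_j$ and log weight ratios $u_j$. Let $\vartheta_*$ be its true value. Let $\mathcal I$ be the Fisher information of the oracle model at $\vartheta_*$, and let $S_n$ be the sum of the $n$ scores divided by $\sqrt n$.

**Theorem 4.** *Assume (A1)–(A3) with $H_*$ as above, and let $c\sqrt n\le L_n\le n^A$ for some $c,A>0$. Then $\mathcal I$ is nonsingular and the following hold.*

*(a) For each $B>0$ there is a constant $C$ such that, with posterior probability tending to one, every knot of weight at least $N^{-B}$ lies within $(\log n)^C$ grid steps of one of $y_1,\dots,y_k$, and*
$$|\vartheta-\vartheta_*|+d_W(H,H_*)\le(\log n)^C/\sqrt n.$$

*(b) Suppose also that $L_n\ge n^{1/2+c'}$ for some $c'>0$. Then the bounded Lipschitz distance between the posterior law of $\sqrt n(\vartheta-\vartheta_*)$ and $N(\mathcal I^{-1}S_n,\mathcal I^{-1})$ tends to zero. For the marginal law of $\zeta$, the total variation distance tends to zero. Moreover, $\Pi\{d_W(H,H_*)>M_n/\sqrt n\mid O\}\to0$ whenever $M_n\to\infty$.*

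Under (b), equal-tailed credible intervals for the latency and incidence coefficients have asymptotically correct coverage, and are as short as if $k$ were known. The statement concerns a fixed $H_*$ and is not uniform as atoms merge or weights vanish.

## 5 Conclusion

With a fixed smoothing parameter, the difference penalty acts as a complexity penalty of $(m-\frac12)\log L_n$ for each mixture component. This justifies the implemented CRAFT prior over a very wide range of grids. It also shows that spiky posterior weights are not evidence of a discrete mixing distribution.

Our results are asymptotic and concern the exact posterior. They do not quantify these effects on a small grid, such as the 17 knots used by Ghosh and Krachey, and they do not address how quickly a Markov chain moves between configurations of peaks.

## A Proof of Theorem 1

Throughout the Appendices, $N$ is large and $\ell=\log N$. Positive constants $c,C$ may change from line to line and do not depend on $n$. In Lemmas A.1, A.2 and C.1 they depend only on $m$.

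Let $\mathcal P$ be the polynomials of degree less than $m$. Let $V$ be the space of functions on the free knots that are orthogonal to $\mathcal P$. *Every element of $V$ is given the value zero at the knot $1$.* Put
$$\xi_l(v)=N^\kappa(D_mv)_l,\qquad \|v\|^2=\sum_l\xi_l(v)^2.$$
By (2.2), $W=\alpha/b$ is a standard Gaussian vector of the Euclidean space $(V,\|\cdot\|)$. We write $H_v$ for the distribution with weights proportional to $e^{bv}$. For $f\in V$, a change of variables and the Cauchy–Schwarz inequality give
$$P(W\in\mathcal E+f)=E\big[1_{\mathcal E}(W)e^{-\langle W,f\rangle-\|f\|^2/2}\big]\ge P(W\in\mathcal E)^2e^{-\|f\|^2}.\tag{A.1}$$

Let $\nabla$ be $N$ times the forward difference on the free knots, and define
$$\omega(v,\delta)=\max_{|x-y|\le\delta}|\nabla^{m-1}v(x)-\nabla^{m-1}v(y)|.$$
The increments of $\nabla^{m-1}v$ are $N^{-1/2}\xi_l(v)$. Hence $\omega(v,\delta)\le\delta^{1/2}\|v\|$, and $E\,\omega(W,1)^2\le C$ by Doob's inequality.

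**Lemma A.1.** *For $v\in V$ and $0\le r<m$, we have $\|\nabla^rv\|_\infty\le C\omega(v,1)$. For free knots $x,y$, we have $|v(x)-v(y)|\le C\omega(v,|x-y|)$. For a smooth function $g$, we have $\|g\|^2\le\int_0^1(g^{(m)})^2$.*

*Proof of Lemma A.1.* Let $\mathrm{Pr}$ be the orthogonal projection onto $\mathcal P$ under the uniform probability on the free knots, and let $\|\cdot\|_1$ refer to that probability. The Gram matrix of the monomials converges to a nonsingular limit, so $\|\mathrm{Pr}\,g\|_\infty\le C\|g\|_1$.

Let $v^0$ be $v$ minus the polynomial in $\mathcal P$ that agrees with it at the first $m$ knots. Repeated summation gives $\|\nabla^rv^0\|_\infty\le\omega(v,1)$. Since $v=v^0-\mathrm{Pr}\,v^0$, the first claim follows. The second is trivial for $m=1$. For $m\ge2$ it follows from the bound on $\nabla v$, because $\delta\,\omega(v,1)\le C\omega(v,\delta)$ when $1/N\le\delta\le1$.

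Finally, $\nabla^mg(x)$ is the mean of $g^{(m)}\{x+(U_1+\dots+U_m)/N\}$ for independent uniform variables $U_i$ on $[0,1]$. The densities of these arguments, summed over the knots $x$, are at most $N$. Jensen's inequality gives the last claim. ∎

We often need to move a function into $V$ without changing it on a given set. For a cutoff $0\le\psi\le1$, consider the operator $q\mapsto\mathrm{Pr}(\psi q)$ on $\mathcal P$. If $\|1-\psi\|_1$ is below a constant depending on $m$, this operator is within $1/4$ of the identity in the supremum norm. Inverting it gives, for each function $g$, polynomials $q_g,q_0\in\mathcal P$ with
$$g+\psi q_g\in V,\quad\|q_g\|_\infty\le C\|g\|_1,\qquad 1-\psi q_0\in V,\quad\tfrac23\le q_0\le\tfrac43.\tag{A.2}$$
The assertion about $q_g$ also holds for any fixed smooth nonzero $\psi\ge0$, with $C$ depending on $\psi$, since the operator then has a positive definite limit.

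**Lemma A.2.** *Let $I_1,\dots,I_k$ be nonempty intervals of free knots, of length at most $\delta$ and at mutual distances at least $\delta$. Suppose that $\delta\ge1/N$ and that $k\delta$ is below a sufficiently small constant. There are $h_1,\dots,h_k,g\in V$ such that:*

*(i) $h_j=1$ on $I_j$, $h_j=0$ on the other intervals, $\sum_j|h_j|\le C$, and $\|h_j\|\le C\delta^{-\kappa}$;*

*(ii) $g=1$ on $\bigcup I_j$, $g\le1$ everywhere, $g\le\frac12$ at distance at least $\delta/2$ from $\bigcup I_j$, and $\|g\|\le C\sqrt k\,\delta^{-\kappa}$.*

*Moreover, for $0<\eta<1$,*
$$\Pi\{H(I_j)\ge\eta\text{ for all }j\}\le\{C\delta^{-\kappa}b^{-1}\log(1/\eta)\}^{k-1}.\tag{A.3}$$

*Proof of Lemma A.2.* Take smooth functions $0\le\chi_j\le1$ that equal one on $I_j$, vanish at distance at least $\delta/2$ from it, and satisfy $|\chi_j^{(r)}|\le C\delta^{-r}$ for $r\le m$. Put $\psi=1-\sum\chi_j$, $h_j=\chi_j+\psi q_{\chi_j}$ and $g=1-\psi q_0$. We have $\|q_{\chi_j}\|_\infty\le C\delta$. By Lemma A.1, every $q\in\mathcal P$ satisfies
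$$\|\psi q\|=\|(1-\psi)q\|\le C\sqrt k\,\delta^{-\kappa}\|q\|_\infty.$$
This proves (i) and (ii).

Decompose $W=W^\perp+\sum_{j<k}t_jh_j$, with $W^\perp$ orthogonal to these $h_j$. The vector $t$ is independent of $W^\perp$, and Hadamard's inequality bounds its density by $\prod_{j<k}\|h_j\|$. Each $\log\{H(I_j)/H(I_k)\}$ equals $bt_j$ plus a function of $W^\perp$. Given $W^\perp$, the event in (A.3) therefore confines each $t_j$ to an interval of length $2b^{-1}\log(1/\eta)$. ∎

*Proof of Theorem 1.* For (a), take small relatively open intervals around $k$ support points of $H_0$. For some $\eta>0$, the distributions giving each interval mass greater than $2\eta$ form a neighborhood of $H_0$. The free log weights sum to zero, so the knot $1$ has weight at most $1/N$. Now apply (A.3).

For (b), let $I_j$ consist of the free knots within $\delta/2$ of the $j$th atom. Choose $\delta$ so small that $U$ contains every $H$ with $H(\bigcup I_j)\ge1-\delta$ whose log ratios $\log\{H(I_j)/H(I_k)\}$ are within $\delta$ of the log weight ratios of $H_0$. Take $h_j$ from Lemma A.2 for these intervals. Take $g$ from the same lemma for the concentric intervals of half the length, so that $g\le\frac12$ outside $\bigcup I_j$. Choose $R\ge1$ so that the set
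$$\mathcal E=\{v:\ \|v\|_\infty,\ |\langle v,g\rangle|,\ \max_j|\langle v,h_j\rangle|\le R\}$$
has probability at least $1/2$.

For $t\in[-3R,3R]^{k-1}$ put $f_t=R'g+\sum_{j<k}t_jh_j$, and let $v\in\mathcal E$. The sum of $e^{b(v+f_0)}$ over $I_j$ lies between $cNe^{b(R'-R)}$ and $Ne^{b(R'+R)}$. Hence there is a cube of values of $t$, of side $\delta/b$, for which $H_{v+f_t}$ has the required log ratios. Outside $\bigcup I_j$ we have $v+f_t\le R'/2+CR$, so for a large fixed $R'$ the mass there tends to zero. By the equality in (A.1),
$$\Pi(H\in U)\ge cP(W\in\mathcal E,\ H_{W+f_t}\in U)$$
for every $t$. Averaging over $t$ proves (b). ∎

## B Proof of Theorem 2

Define
$$d_2(\theta,\theta')^2=\sup_{\theta''}E_{\theta''}\{\log(f_\theta/f_{\theta'})\}^2.$$
This distance satisfies the triangle inequality. The bound $e^r-1-r\le r^2(1+e^r)/2$, applied to $r=\log(f_\theta/f_{\theta_*})$, gives $\mathrm{KL}(\theta)\le d_2(\theta,\theta_*)^2$. The same argument for any pair of parameters gives $d_h\le d_2$.

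Put $\Lambda=Ce^{C\Delta|Y|}$. Every moment of $\Lambda$ is bounded uniformly over the model.

**Lemma B.1.** *The model is identifiable, and the following bounds hold.*

*(i) $|\log f_\theta-\log f_{\theta'}|\le\Lambda\{|\zeta-\zeta'|+d_W(H,H')\}$.*

*(ii) If $\zeta=\zeta'$ and $H'$ is obtained by collapsing pieces of $H$ of diameter at most $\delta$ to their means, then $|\log f_\theta-\log f_{\theta'}|\le\Lambda\delta^2$.*

*(iii) For every $(\zeta,H)$ and $k$ there is $H'$ with $|H'|\le k$ and $d_2\{(\zeta,H),(\zeta,H')\}\le(C/k)^k$.*

*Proof of Lemma B.1.* Suppose that two parameters give the same law. For almost every $z$, their uncensored densities agree on a half-line of values of $y$, and hence everywhere by analyticity. By (A2), the total masses identify $\tilde\gamma$ and the means identify $\beta$. If $\sigma<\sigma'$, Fourier transformation gives $H=H'*N(0,\sigma'^2-\sigma^2)$, which contradicts compact support. By symmetry $\sigma=\sigma'$, and then $H=H'$.

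The censored factor in (2.1) is bounded away from zero. Direct differentiation shows that $\Lambda$ bounds $|\partial_\zeta\log f_{\zeta,\mu}|$, and also $|\partial_\mu^rf_{\zeta,\mu}|/\min_{\mu'}f_{\zeta,\mu'}$ for $r=1,2$. Taylor's formula and the inequality $|\log(x/y)|\le|x-y|/\min(x,y)$ give (i) and (ii).

For (iii) we match moments, as in Ghosal and van der Vaart (2001). Gaussian quadrature gives $H'$ on $[0,1]$ with at most $k$ atoms and the same first $2k-1$ moments as $H$. For complex $w$ within distance $R\ge1$ of $[0,1]$,
$$|f_{\zeta,w}|\le C\exp(CR^2+CR\Delta|Y|)\min_{\mu\in[0,1]}f_{\zeta,\mu}.$$
Apply Cauchy's estimate to the Taylor remainder of order $2k$. Since $\Delta|Y|$ is uniformly sub-Gaussian, we obtain $d_2\le CR^{-2k}e^{CR^2}$. Take $R=\sqrt k$. ∎

*Proof of Theorem 2.* By compactness and Lemma B.1(i), $\mathrm{KL}$ is continuous, and almost surely
$$\prod_i\frac{f_\theta}{f_{\theta_*}}(O_i)=\exp\{-n\,\mathrm{KL}(\theta)+o(n)\}$$
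uniformly in $\theta$. The function $J_\nu$ is lower semicontinuous and has a finite minimum $J$. On a closed set containing no minimizer, $J_\nu>J+4\varepsilon$ for some $\varepsilon>0$.

We have $n^{-1}\log b\to\nu\kappa$. By Theorem 1(a), each point of the closed set has a neighborhood on which the prior integral of the likelihood ratio is eventually at most $e^{-n(J+3\varepsilon)}$. Finitely many of these neighborhoods cover the set.

There is also a parameter with $|H|<\infty$ and $J_\nu<J+\varepsilon$. For $\nu=0$ this holds because finitely supported distributions are dense. By Theorem 1(b), the integral over the whole space is eventually at least $e^{-n(J+2\varepsilon)}$. This proves the first assertion.

If $\nu=0$, identifiability makes $\theta_*$ the only minimizer. If $\log L_n$ is not $o(n)$, apply the argument along a subsequence with $\nu>0$. When $|H_*|=\infty$, we have $J_\nu(\theta_*)=\infty$, so the compact set of minimizers excludes $\theta_*$. ∎

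## C Proof of Theorem 3

We use the Gaussian correlation inequality (Royen, 2014): under a centered Gaussian law, the probability of a finite intersection of symmetric convex sets is at least the product of their probabilities.

**Lemma C.1.** *Let $\mathcal X$ be a nonempty set of at most $k$ free knots, and let $K=C_mk$ for a sufficiently large constant $C_m$. Put $\tau(x)=\min\{\mathrm{dist}(x,\mathcal X),1/K\}$, and let $1/N\le\rho\le1/K$. There is a number $v_0\ge K^{-\kappa}$ such that, with probability at least $\rho^{Ck}$,*
$$W\ge v_0-C\rho^\kappa\ \text{ on }\mathcal X,\qquad W\le v_0-\tau^\kappa\ \text{ at every knot}.$$

*Proof of Lemma C.1.* Fix a free knot $z$, moved to the left by at most $m$ steps if necessary so that $\nabla^{m-1}W(z)$ is defined. Consider the events
$$|\nabla^rW(z)|\le\rho^{\kappa-r}\qquad(0\le r<m),$$
$$\max_{|x-z|\le2^i\rho}|\nabla^{m-1}W(x)-\nabla^{m-1}W(z)|\le2(2^i\rho)^{1/2}\qquad(0\le i\le\lceil\log_2\rho^{-1}\rceil).$$
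An event of the first kind has probability at least $c\rho^\kappa$, because the variances are bounded by Lemma A.1. An event of the second kind has probability at least $1/2$ by Kolmogorov's inequality. Their intersection thus has probability at least $\rho^C$. On it, repeated summation gives $|W(x)|\le C(\rho+|x-z|)^\kappa$ at all free knots.

Let $z$ run through $\mathcal X$ and a net of $O(K)$ knots of mesh $1/K$, and apply the correlation inequality again. With $\bar\tau=\rho+\tau$, we obtain
$$P(|W|\le C\bar\tau^{\,\kappa})\ge\rho^{Ck}.\tag{C.1}$$

We next smooth $\bar\tau^{\,\kappa}$ in the manner of a regularized distance (Stein, 1970). Let $\chi\ge0$ be smooth, supported in $[-\frac12,\frac12]$ and equal to one on $[-\frac14,\frac14]$. Set
$$G(x)=C_1\int\bar\tau(y)^{\kappa-1}\chi\Big(\frac{x-y}{\bar\tau(y)}\Big)\,dy.$$
Since $\bar\tau$ is 1-Lipschitz, $\bar\tau(y)$ and $\bar\tau(x)$ are comparable wherever the integrand is nonzero. For large $C_1$, the function $G$ therefore exceeds the bound in (C.1) by at least $\tau^\kappa$. Also $G\le C\bar\tau^{\,\kappa}$ and $|G^{(m)}|\le C\bar\tau^{-1/2}$. Lemma A.1 gives
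$$\|G\|^2\le C\int_0^1\bar\tau^{-1}\le Ck\log(1/\rho).$$

Take a smooth cutoff $\psi$ that vanishes on $\mathcal X$, equals one at distance at least $1/K$ from it, and has $|\psi^{(r)}|\le CK^r$ for $r\le m$. Since $\|1-\psi\|_1\le3k/K$, we may use (A.2), and $\|q_G\|_\infty\le CK^{-\kappa}$. Choose $v_0=C_2K^{-\kappa}$, with $C_2\ge1$ so large that $q_G+v_0q_0\ge0$. Then
$$f=v_0-G-\psi(q_G+v_0q_0)\in V.$$
The squared norm of the last term is at most $CK^{2m-2\kappa}=CK$, so $\|f\|^2\le Ck\log(1/\rho)$.

Adding $f$ to a path in the event (C.1) gives the stated inequalities at the free knots. At the knot $1$, the upper bound holds because $v_0\ge K^{-\kappa}$. The probability bound follows from (A.1). ∎

**Lemma C.2.** *Suppose that $N\ge c\sqrt n$ and $|H_0|\le k\le\log n$. Then, with constants independent of $H_0$ and $k$,*
$$\Pi\big[d_2\{\theta,(\zeta_*,H_0)\}\le C/\sqrt n\big]\ge N^{-Ck}.$$

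*Proof of Lemma C.2.* Put $\delta=\ell^3/N$. Successively merge pairs of atoms closer than $3\delta$ into their means. Move atoms of mass less than $1/n$ to the heaviest atom, and round all locations to free knots. By Lemma B.1, these operations cost at most $C(k\delta^2+k/n+1/N)\le C/\sqrt n$ in $d_2$. We may therefore assume that $H_0=\sum w_j\delta_{z_j}$, with $w_j\ge1/n$ and free knots $z_j$ at least $2\delta$ apart. Let $I_j$ be the set of free knots within $\delta/2$ of $z_j$.

Apply Lemma C.1 with $\rho=1/N$. On its event,
$$\alpha(z_j)\ge bv_0-C,\qquad\alpha(x)\le bv_0-c\{N\tau(x)\}^\kappa.$$
Hence the numbers $e_j=\log\sum_{I_j}e^{\alpha-bv_0}$ lie in $[-C,C]$, and $H$ conditioned on $I_j$ is within $C/N$ of $\delta_{z_j}$ in $d_W$. All other knots, including $1$, have $\alpha\le bv_0-c\ell^{3/2}$.

Since $n\le CN^2$, the pigeonhole principle gives a subevent of probability at least $N^{-Ck}$ on which each $e_j$ is within $1/n$ of a fixed number $\bar e_j$. Shift this subevent by
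$$f=b^{-1}\sum_j(\log w_j-\bar e_j)h_j,$$
with $h_j$ from Lemma A.2. We have $b\|f\|_\infty\le C\ell$ and $\|f\|\le Ck\ell^{1-3\kappa}\le C\sqrt k$. By (A.1), the shifted event has probability at least $N^{-Ck}$.

On the shifted event, $\sum_{I_j}e^{\alpha-bv_0}=w_je^{O(1/n)}$. The conditional distributions on the $I_j$ are unchanged, and the remaining knots contribute at most $\exp(C\ell-c\ell^{3/2})$. Thus $d_W(H,H_0)\le C/\sqrt n$. The requirement $|\zeta-\zeta_*|\le n^{-1/2}$ costs a further factor of at least $N^{-C}$. ∎

*Proof of Theorem 3.* Let $\mathcal B_n=\{d_2(\theta,\theta_*)\le C/\sqrt n\}$ for a large fixed $C$. For $k=\lceil k_n\rceil$, the bound in Lemma B.1(iii) is $n^{-1+o(1)}$. Lemma C.2 therefore gives
$$\Pi(\mathcal B_n)\ge N^{-Ck}.\tag{C.2}$$
If $|H_*|<\infty$, then (C.2) also holds with $k=|H_*|$. Discretizing $\zeta$, and $\lceil k_n\rceil$ locations and weights, at mesh $1/n$ shows that the model is covered by $\exp(Ck_n\log n)$ Hellinger balls of radius $C/\sqrt n$.

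Theorem 2.1 of Ghosal et al. (2000) gives Hellinger contraction at a multiple of $\varepsilon_n$, where $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, under two conditions. The log covering number at radius $\varepsilon_n$ must be $O(n\varepsilon_n^2)$. The parameters for which $\mathrm{KL}$ and the second moment of the log likelihood ratio are at most $\varepsilon_n^2$ must have prior mass at least $\exp(-Cn\varepsilon_n^2)$. Both conditions have been verified, which proves (a).

By Jensen's and Chebyshev's inequalities, the prior integral of the likelihood ratio is at least $\Pi(\mathcal B_n)e^{-O_P(1)}$. Its integral over a deterministic set $\mathcal A_n$ has expectation $\Pi(\mathcal A_n)$. Consequently,
$$\Pi(\mathcal A_n)=o\{\Pi(\mathcal B_n)\}\quad\text{implies}\quad\Pi(\mathcal A_n\mid O)\to0.\tag{C.3}$$

Cover $[0,1]$ by consecutive intervals of length $N^{-1/4}$. If $2J$ of them contain a free knot of weight at least $N^{-B}$, then $J$ of those are mutually nonadjacent. For $J=O(k)$, (A.3) bounds the prior probability of this event by
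$$(2N^{1/4})^J(CB\ell N^{-3\kappa/4})^{J-1}\le N^{1-J/10},$$
since $\kappa\ge1/2$. Take $J$ to be a large multiple of $k$, apply (C.2) and (C.3), and add one interval for the knot $1$. This proves (b). ∎

## D Proof of Theorem 4

We show that the prior is almost unchanged when individual peaks are moved or raised. Changes of variables in the prior are a standard route to Bernstein–von Mises theorems (Castillo and Rousseau, 2015). Here a peak is moved by permuting the differences that generate it.

Call a quantity *negligible* if it is $O(N^{-r})$ for every $r$. A union bound shows that the complement of the event
$$\omega(W,\delta)\le\ell\,\delta^{1/2}\quad\text{for all }\delta\tag{D.1}$$
has negligible probability.

Let $\mathrm{dist}(x)=\min_j|x-x_j|$, and let $B_j(r)$ be the set of knots within $r$ of $x_j$. The number $a>0$ is fixed and small. In particular, the intervals $[x_j-5a,x_j+5a]$ are disjoint and lie in $(0,1)$. Put $F=\{\mathrm{dist}\ge4a\}$ and $\rho=\ell^{-6}$. Let $\mathcal S$ be the set of $(s,t)\in(N^{-1}\mathbb Z)^k\times\mathbb R^k$ with $|s|,|t|\le\rho$ in the maximum norm.

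**Lemma D.1.** *There are affine maps $\Psi_{s,t}:V\to V$ such that, uniformly over $(s,t)\in\mathcal S$:*

*(i) $\Psi_{s,t}v(x)=v(x-s_j)+t_j$ on $B_j(2a)$, and $\Psi_{s,t}v=v$ on $F$;*

*(ii) $\|\Psi_{s,t}v-v\|_\infty\le C\{\omega(v,|s|)+|t|\}$;*

*(iii) $P(\Psi_{s,t}W\in\mathcal E)=\{1+o(1)\}P(W\in\mathcal E)$ up to a negligible term, uniformly in $\mathcal E$.*

*Proof of Lemma D.1.* For each $j$, permute the coordinates $\xi_l(v)$ with $l/N\in B_j(3a)$ cyclically by $Ns_j$ places. This defines an orthogonal map $R_s$ of $V$. Each partial sum of $\xi(R_sv-v)$ is a difference of two sums of at most $N|s|$ consecutive coordinates of $v$. Hence $\omega(R_sv-v,1)\le4\omega(v,|s|)$, and Lemma A.1 gives $\|R_sv-v\|_\infty\le C\omega(v,|s|)$.

The function $v(\cdot-s_j)-R_sv$ has vanishing $m$th differences on $B_j(2a)$. So does $v-R_sv$ on the free knots of each component of $F$. These $2k+1$ pieces are therefore polynomials in $\mathcal P$, and Lemma A.1 bounds them by $C\omega(v,|s|)$. Join them with fixed smooth cutoffs. Move the result into $V$ by (A.2), using a fixed $\psi$ supported in $\{2a<\mathrm{dist}<4a\}$. This gives a linear map $E_s$ of rank at most $m(2k+1)$ with
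$$\|E_sv\|\le C\omega(v,|s|)\le C\rho^{1/2}\|v\|.$$

In the same way, construct $\tilde h_j\in V$ of bounded norm, equal to one on $B_j(2a)$ and to zero on $F$ and the other $B_i(2a)$. Then $\Psi_{s,t}v=R_sv+E_sv+\sum t_j\tilde h_j$ satisfies (i) and (ii).

The Gaussian vector $\Psi_{s,t}W$ has mean of norm $O(\rho)$. Its covariance differs from the identity by an operator of bounded rank and norm $O(\rho^{1/2})$. Its log density with respect to the law of $W$ is thus at most $C\rho^{1/2}(1+\|Qv\|^2)$ in absolute value, for an orthogonal projection $Q$ of bounded rank. This bound is $O(1/\ell)$ when $\|Qv\|\le\ell$. The opposite event is negligible under both laws, which proves (iii). ∎

We shall twice use the following consequence of (A.1). If the sets $\mathcal E+if$, $i=0,1,2,\dots$, are disjoint subsets of $\mathcal E'$, then
$$P(W\in\mathcal E)\le C\ell\,\|f\|\,P(W\in\mathcal E')+e^{-\ell^2/2}.\tag{D.2}$$
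Indeed, each translate with $i\|f\|\le1/\ell$ has probability at least $e^{-2}\{P(W\in\mathcal E)-e^{-\ell^2/2}\}$.

**Lemma D.2.** *Let $y$ maximize $\alpha$ on $B_j(a)$, let $B>0$ be fixed, and let $\delta\ge4/N$. Up to a negligible term,*
$$P\{\alpha(x)>\alpha(y)-B\ell\text{ for some }x\in B_j(a)\text{ with }|x-y|>\delta\}\le C\ell^2(N\delta)^{-\kappa}.$$

*Proof of Lemma D.2.* For such a pair $y,x$, take the largest dyadic length $\delta'$ at which the two points lie in distinct nonadjacent dyadic intervals $I$ and $I'$. Then $\delta'\ge\delta/4$, and each $I$ has at most four possible partners $I'$.

Fix $I$ and $I'$. A smooth bump, corrected outside $B_j(2a)$ by (A.2), gives $h\in V$ with $\|h\|\le C\delta'^{-\kappa}$. Within $B_j(a)$ it is nonnegative, zero on $I$ and one on $I'$.

Let $\mathcal E$ be the event that $y\in I$ and $\alpha(y)-\max_{I'\cap B_j(a)}\alpha<B\ell$. Adding $f=-(B\ell/b)h$ preserves $y$ and increases this difference by exactly $B\ell$. By (D.2),
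$$P(\mathcal E)\le C\ell^2(N\delta')^{-\kappa}P(y\in I)+e^{-\ell^2/2}.$$
Sum over $I'$, $I$ and $\delta'$. ∎

**Lemma D.3.** *The matrix $\mathcal I$ is nonsingular. Further, for given distributions $H_1,\dots,H_k,H_F$, with $H_j$ supported within $a$ of $x_j$, and a given $e\in[0,1]$, consider the mixing distributions*
$$\sum_{j<k}w_jH_j(\cdot-s_j)+w_k\{(1-e)H_k(\cdot-s_k)+eH_F\},\qquad u_j=\log(w_j/w_k).\tag{D.3}$$
*If $e$ and all $d_W(H_j,\delta_{x_j})$ are sufficiently small, the corresponding densities satisfy*
$$\|f-f'\|_{L_1}\ge c\,|(\zeta,s,u)-(\zeta',s',u')|$$
*on a fixed neighborhood of $(\zeta_*,0,u_*)$.*

*Proof of Lemma D.3.* Suppose that a directional derivative of the oracle density vanishes at $\vartheta_*$, and denote the direction by dots. By analyticity, its uncensored part vanishes for all $y$ and almost every $z$. Fourier transformation gives, for every real $r$,
$$\sum_je^{irx_j}\Big[w_j^*\big\{(1-p(\tilde\gamma_*,z))\dot{\tilde\gamma}^\top\tilde z+ir(\dot\beta^\top z+\dot y_j)-r^2\sigma_*\dot\sigma\big\}+\dot w_j\Big]=0.$$
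Since $\sum\dot w_j=0$, taking $r=0$ and using (A2) gives $\dot{\tilde\gamma}=0$. The functions $r^qe^{irx_j}$ are linearly independent, so $\dot\sigma=0$, $\dot w_j=0$ and $\dot\beta^\top z+\dot y_j=0$. By (A2) again, the whole direction is zero. The derivative is therefore injective, and $\mathcal I$ is nonsingular.

The map $(\zeta,\mu)\mapsto f_{\zeta,\mu}$ is continuously differentiable in $L_1$. Under the stated conditions, the derivative of the family (D.3) is uniformly close to this injective derivative on a small ball. Integration along segments proves the inequality. ∎

*Proof of Theorem 4.* Put
$$\pi_n=n^{-(d+2k-1)/2}\,b^{-(k-1)},$$
so that $\pi_n\ge N^{-C}$. Let $\delta=\ell^{C_0}/N$, where $C_0$ will be chosen large. The powers of $\ell$ in (D.4) and (D.6) below do not depend on $C_0$.

By Lemma D.1(iii), we may compute prior probabilities with $\Psi_{s,t}W$ in place of $W$, where $(s,t)$ is independent and uniform on $\mathcal S$. This changes them only by a factor $1+o(1)$ and a negligible term. Steps 1 and 2 use this replacement.

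*Step 1: a lower bound on the prior mass.* We claim that
$$\Pi(\mathcal B_n)\ge\pi_n\ell^{-C}.\tag{D.4}$$
Apply Lemma C.1 at scale $\rho^3$ to the knots nearest the $x_j$. With probability at least $\ell^{-C}$, the maximizer $y_j$ of $W$ on $B_j(a)$ satisfies
$$y_j-x_j=o(\rho),\qquad W(y_j)-v_0=o(\rho)$$
for every $j$, and $W\le v_0-c$ on $\{\mathrm{dist}\ge a/2\}$. Intersect this event with (D.1), and remove the events of Lemma D.2 with $B=4$. For large $C_0$, at least half of the probability remains.

Fix a path $v$ in the remaining event. By Lemma D.1(ii), $\|\Psi_{s,t}v-v\|_\infty=o(1)$. By Lemma D.1(i), the transformed mixing distribution therefore has mass $O(N^{-3})$ outside the $k$ blocks $\{|x-y_j-s_j|\le\delta\}$. The effect of $(s,t)$ on block $j$ is to translate it by $s_j$ and multiply its unnormalized weights by $e^{bt_j}$.

Since $N\ge c\sqrt n$, a fraction at least $c/\sqrt n$ of the values of $s_j$ puts the mean of block $j$ within $C/\sqrt n$ of $x_j$. Given $|t_k|\le\rho/2$, an interval of values of $t_j$ of length $1/(b\sqrt n)$ puts its log mass ratio within $n^{-1/2}$ of the true one. Require also that $|\zeta-\zeta_*|\le n^{-1/2}$. These choices have probability at least $c\pi_n$. Since $\delta^2=o(n^{-1/2})$, Lemma B.1(i) and (ii) show that they give a parameter in $\mathcal B_n$. This proves (D.4).

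*Step 2: exclusion of extra and wide spikes.* We may assume $B\ge6$. Call a knot *heavy* if its weight is at least $N^{-B}$. By Theorem 3(b), with posterior probability tending to one the heavy knots lie in a fixed number $J$ of intervals of vanishing length. Choose $J+1$ small values of $a$ whose shells $\{a/2\le\mathrm{dist}\le4a\}$ are at positive distances from each other. One of these shells then contains no heavy knot. It is therefore enough to work, for each of these finitely many $a$, on
$$\mathcal A=\{d_h(\theta,\theta_*)\le C\varepsilon_n,\text{ and the shell contains no heavy knot}\}.$$
By compactness and identifiability, $\theta\to\theta_*$ uniformly on $\mathcal A$.

Fix a path $v$ and a value of $t_k$. Suppose that two choices $(\zeta,s,t)$ and $(\zeta',s',t')$ with this $t_k$ both lead to $\mathcal A$. Let $H_j$ and $H_F$ be the first mixing distribution conditioned on $B_j(a)$ and on $F$.

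By Lemma D.1(i), passing to the second choice translates piece $j$ by $s'_j-s_j$ and multiplies its unnormalized weights by $e^{b(t'_j-t_j)}$. The unnormalized weights on $F$ are unchanged, and all remaining knots lie in the shell. Up to mass $O(N^{1-B})$, both distributions thus belong to one family (D.3), and both parameter values tend to $(\zeta_*,0,u_*)$. Lemma D.3 gives
$$|\zeta'-\zeta|+|s'-s|+b|t'-t|\le C\varepsilon_n.$$
We have $1/N\le\varepsilon_n\le C\ell/\sqrt n$. The conditional probability of $\mathcal A$ given $(v,t_k)$ is consequently at most
$$C\varepsilon_n^d\,(\varepsilon_n/\rho)^k\,\{\varepsilon_n/(b\rho)\}^{k-1}\le\pi_n\ell^C.\tag{D.5}$$

Let $\mathcal A_1\subset\mathcal A$ be the event that $F$ contains a heavy knot. The ratio $H(F)/H\{B_k(a)+s_k\}$ equals $e^{-bt_k}$ times a function of $v$, and on $\mathcal A_1$ it lies in $[N^{-B},1]$. Given $v$, this confines $t_k$ to an interval of length $B\ell/b$.

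Let $\mathcal A_2\subset\mathcal A$ be the event that some $B_j(a)$ contains a heavy knot farther than $\delta$ from its heaviest knot. Both knots then lie in $B_j(a/2)$, since the shell contains no heavy knot. Undoing the translation shows that $v$ belongs to the event of Lemma D.2.

Combining these two observations with (D.5) gives, up to a negligible term,
$$\Pi(\mathcal A_1\cup\mathcal A_2)\le\pi_n\ell^C\{b^{-1}+(N\delta)^{-\kappa}\}.\tag{D.6}$$
For large $C_0$, (D.4) and (C.3) show that the posterior probability of $\mathcal A_1\cup\mathcal A_2$ tends to zero.

On the rest of $\mathcal A$, every heavy knot is within $\delta$ of some $y_j$. Thus $H$ is within $C\delta$, in $d_W$, of the $k$-atom distribution indexed by $(y,u)$. Lemma D.3 with $H_j=\delta_{x_j}$ and $e=0$ gives
$$|\vartheta-\vartheta_*|\le C(\varepsilon_n+\delta).\tag{D.7}$$
Since $\ell$ is of order $\log n$, this proves (a).

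*Step 3: local flatness of the prior.* Now let $L_n\ge n^{1/2+c'}$, so that $\ell\sqrt n\,\delta\to0$. Take $B=6$ and fix one value of $a$. For this step, define $y_j$ as the maximizer of $\alpha$ on $B_j(a)$, and define $u$ from the masses of the blocks $\{|x-y_j|\le\delta\}$. On the events below, these definitions agree with those of Section 4 up to $O(N^{-3})$.

Partition $\mathbb R^{2k-1}$ into half-open lattice cubes of side $1/N$, and retain those within distance $r_n=\ell/\sqrt n$ of the true value of $(y,u)$. For such a cube $Q$, let $\mathcal G_Q$ be the event that $(y,u)\in Q$ and
$$\alpha(x)\le\alpha(y_j)-4\ell\quad\text{for }x\in B_j(a)\text{ with }|x-y_j|>\delta,$$
$$\alpha(x)\le\min_j\alpha(y_j)-4\ell\quad\text{for }x\notin\textstyle\bigcup_jB_j(a).$$
In Step 2 the peaks have weight at least $c/N$, and the knots outside the blocks have weight less than $N^{-6}$. Together with (D.7), this shows that the posterior concentrates on $\bigcup_Q\mathcal G_Q$ and on $|\zeta-\zeta_*|\le r_n$.

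Define the gap
$$\Gamma=\min_jW(y_j)-\max\{W(x):\mathrm{dist}(x)\ge a/2\}.$$
On $\mathcal G_Q$ the vector $u$ is bounded, so the heights $\alpha(y_j)$ differ by at most $\ell+C$. Hence $\Gamma>0$ there.

Take $g$ from Lemma A.2 for the intervals $B_j(a/5)$, with length parameter $a/2$. Adding a positive multiple $tg$ preserves $\mathcal G_Q$ and increases $\Gamma$ by at least $t/2$. Apply (D.2) with $f=3n^{-1/8}g$. Up to a negligible term,
$$P(\mathcal G_Q,\ \Gamma\le n^{-1/8})\le C\ell\,n^{-1/8}P(\mathcal G_Q).$$

Given another retained cube $Q'$, choose $(s,t)$ with $t_k=0$ so that $(s,bt_1,\dots,bt_{k-1})$ translates $Q$ to $Q'$. For paths satisfying (D.1),
$$\|\Psi_{s,t}v-v\|_\infty\le C\ell r_n^{1/2}=o(n^{-1/8}).$$
Also $bn^{-1/8}/\ell\to\infty$. If $v\in\mathcal G_Q$ and $\Gamma>n^{-1/8}$, the inequalities defining $\mathcal G_{Q'}$ therefore hold for $\Psi_{s,t}v$ on $\{\mathrm{dist}\ge a/2\}$. They hold at the other knots by Lemma D.1(i), which also moves $(y,u)$ into $Q'$. Lemma D.1(iii) now gives
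$$P(\mathcal G_{Q'})\ge\{1-o(1)\}P(\mathcal G_Q)$$
up to a negligible term, uniformly in $Q$ and $Q'$.

There are polynomially many cubes. Their total prior mass is at least $N^{-C}$, since otherwise (C.3) and (D.4) would contradict the concentration of the posterior. The negligible term can thus be dropped, and
$$\max_QP(\mathcal G_Q)\big/\min_QP(\mathcal G_Q)\to1.\tag{D.8}$$

*Step 4: the normal limit.* On $\mathcal G_Q$, discard the mass outside the blocks, renormalize, and collapse each block to its mean. By Lemma B.1, the log likelihood changes by at most
$$C(\delta^2+N^{-3})\sum_i\Lambda(O_i)=o_P(1).$$
The result is a point of the oracle model within $C\delta$ of $\vartheta$.

Near $\vartheta_*$, the first three derivatives of the oracle log density are bounded by a polynomial in $\Delta|Y|$. Taylor expansion shows that, uniformly for $|h|\le C\ell$, the oracle log likelihood ratio at $\vartheta_*+h/\sqrt n$ equals
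$$h^\top S_n-\tfrac12h^\top\mathcal Ih+o_P(1).$$
Moving $\vartheta$ by $O(\delta)$ changes this quadratic by $O_P(\ell\sqrt n\,\delta)=o_P(1)$.

Replace $(y,u)$ by a uniform point of its cube. This moves $\vartheta$ by $o(n^{-1/2})$ and leaves $\zeta$ unchanged. By (D.8) and (A1), the posterior density of the resulting $h$, restricted to the events of Step 3, is proportional to
$$\{1+o_P(1)\}\exp(h^\top S_n-\tfrac12h^\top\mathcal Ih),$$
uniformly on a region containing $\{|h|\le c\ell\}$. Its total variation distance from $N(\mathcal I^{-1}S_n,\mathcal I^{-1})$ therefore tends to zero. This gives both distributional claims in (b). The last claim follows from $d_W(H,H_*)\le C(|\vartheta-\vartheta_*|+\delta)$. ∎
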